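\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\down}[1]{{\downarrow_{#1}}}

\begin{document}

\title{Optimal approximation of multirate systems on Hilbert spaces by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurula gave two state-space representations of a Hilbert--Schmidt optimal
$(m/q,n/q)$-multirate approximant of a discrete-time $(m,n)$-multirate system.
Here $q$ divides $m$ and $n$, and the system operators are bounded operators
between separable Hilbert spaces. We give a short time-domain proof of this
theorem. The optimal impulse response is the mean of $q$ shifts of the original
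one, and a telescoping product shows that both representations produce this
mean. The argument covers every period with the same ratio $m/n$, and it shows
that the optimal input/output map is unique whenever the minimal error is finite.
\end{abstract}

\section{Introduction}

Linear systems with periodic coefficients occur in the control of rotating
machinery and in the theory of filter banks \cite{BC,Vai}. If the input and the
output are sampled at different rates, one is led to $(m,n)$-multirate systems,
in which delaying the input by $n$ samples delays the output by $m$ samples.
Such a system is easier to analyse and to implement when $m$ and $n$ are small.

This note concerns the best approximation of an $(m,n)$-multirate system by one
with a shorter period and the same ratio $m/n$. The error is measured in the
Hilbert--Schmidt norm, the periodic counterpart of the $H^2$ norm \cite{BP}.

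Chen and Qiu \cite{CQ} studied time-invariant approximants of periodic systems,
and Saadat Mehr and Chen \cite{SMC} solved the finite-dimensional multirate
problem in input/output terms. Toivonen and Hietarinta \cite{TH} found
state-space formulas for time-invariant approximants by means of a Floquet
transformation, which need not exist in discrete time \cite{VDS}. Kurula
\cite[Thms 4.1 and 4.4]{Kur} solved the general problem, for bounded system
operators on separable Hilbert spaces, and gave two explicit realizations of the
solution. We prove both of his theorems, for the same norm and with the same
formulas. The proof has three steps:
\begin{enumerate}
\item The Hilbert--Schmidt norm is the root mean square of the impulse response.
\item By the variance identity, the best approximation of the impulse response
is the mean of its shifts.
\item The original state space embeds in that of Kurula's realizations, in a way
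that respects the dynamics. Their impulse response therefore telescopes to this
mean.
\end{enumerate}

The proof in \cite{Kur}, the only earlier one that we know of for the
state-space theorem, takes place in the frequency domain. It first establishes a
rotational symmetry of the harmonic resolvent, the resulting structure of the
transfer matrix, and the intertwining of resolvents belonging to different
periods. It then compares Fourier components over a common period and identifies
the Toeplitz transforms of the realizations. None of this is needed here. The
frequency domain appears in one lemma, which only translates the norm and the
conclusion into the language of \cite{Kur}. Averaging over time shifts is an old
device in control theory, see for instance \cite{SD}, and we claim no novelty for
the first two steps. Our contribution is the third step and the short proof that
results.

We define the systems and their impulse responses in \S\ref{sec:sys}, make the
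translation in \S\ref{sec:freq}, and solve the approximation problem in
\S\ref{sec:approx}. No result from the literature is assumed.

\section{Multirate state-space systems}\label{sec:sys}

Throughout, $U$, $X$ and $Y$ are separable complex Hilbert spaces, $(e_\nu)$ is
an orthonormal basis of $U$, and $j$ is the imaginary unit. We fix coprime
positive integers $\bar m$ and $\bar n$, and for a positive integer $c$ we write
\[
 m=c\bar m,\qquad n=c\bar n,\qquad T=c\bar m\bar n .
\]
The downsampler is given by $(\down q v)_t=v_{qt}$. The upsampler $\up q$ puts
$v_t$ in position $qt$ and zeros in all other positions. Both also act on finite
columns, which we index from zero.

\begin{definition}
An \emph{$(m,n)$-multirate system} $\Sigma=(A_t,B_t,C_t,D_t)$ consists of four
$T$-periodic sequences of bounded operators. They relate the input $u$, the state
$x$ and the output $y$, with values in $U$, $X$ and $Y$, by
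\[
 x_{t+1}=A_tx_t+B_tu^\circ_t,\qquad y^\circ_t=C_tx_t+D_tu^\circ_t,\qquad
 u^\circ=\up{\bar m}u,\qquad y=\down{\bar n}y^\circ .
\]
\end{definition}

The \emph{central impulse response} $h$ and the \emph{impulse response} $g$ of
$\Sigma$ are
\[
 h(t,s):=\begin{cases}
 C_tA_{t-1}\cdots A_{s+1}B_s,&t>s,\\ D_t,&t=s,\\ 0,&t<s,\end{cases}
 \qquad\qquad g(i,l):=h(\bar ni,\bar ml).
\]
A system that starts at rest has the output $y_i=\sum_lg(i,l)u_l$, so $g$ is the
matrix of the input/output map. The error system $\Sigma-\Sigma'$ runs two
systems in parallel and subtracts their outputs. It is multirate with any common
period of the two, and its impulse response is $g-g'$.

Define the shift $S$ by $(Sg)(i,l):=g(i+\bar m,l+\bar n)$. This advances both
arguments of $h$ by $\bar m\bar n$, and hence $S^cg=g$. For a divisor $q$ of $c$,
the \emph{$q$-fold mean} of $g$ is
\begin{equation}\label{eq:mean}
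 \widetilde g:=\frac1q\sum_{r=0}^{q-1}S^{rc/q}g,
 \qquad\text{and it satisfies}\qquad S^{c/q}\widetilde g=\widetilde g .
\end{equation}
If $f$ is an array of bounded operators from $U$ to $Y$, and $S^pf=f$ for some
$p\geq1$, we put
\begin{equation}\label{eq:norm}
 \|f\|^2:=\frac1{p\bar m}\sum_{i=0}^{p\bar m-1}\;\sum_{l\in\mathbb Z}\sum_\nu
 \|f(i,l)e_\nu\|^2\in[0,\infty].
\end{equation}
This is the mean value of a periodic function of $i$. Hence it does not depend on
the choice of $p$, and $\|Sf\|=\|f\|$. It vanishes only for $f=0$.

\section{Frequency lifting}\label{sec:freq}

The discrete Fourier transform of an $N$-periodic sequence is
$(\mathcal F_Nv)_k:=\frac1N\sum_{t=0}^{N-1}e^{-2\pi jkt/N}v_t$, so that
$v_t=\sum_{k=0}^{N-1}(\mathcal F_Nv)_ke^{2\pi jkt/N}$. Let $N=qL$. Averaging over
shifts by multiples of $L$ preserves the terms of this expansion with $q\mid k$
and annihilates the others. Thus
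\begin{equation}\label{eq:alias}
 \mathcal F_L\Big(t\mapsto\frac1q\sum_{r=0}^{q-1}v_{t+rL}\Big)=\down q\mathcal F_Nv,
 \qquad\text{and}\qquad
 \mathcal F_Nv=\up q\mathcal F_Lv\ \text{ if $v$ is $L$-periodic}.
\end{equation}

We recall the definitions of \cite[(3.14) and (4.1)]{Kur}. Put
$\epsilon:=e^{2\pi j/T}$ and $\widehat v:=\mathcal F_Tv$, with indices modulo $T$.
Let $\mathcal A:=[\widehat A_{k-\ell}]_{k,\ell=0}^{T-1}$, define $\mathcal B$,
$\mathcal C$ and $\mathcal D$ likewise, and let
$\mathcal N:=\operatorname{diag}(\epsilon^kI_X)_{k=0}^{T-1}$. Let $\Pi_N$ stack
$T/N$ copies of a column of length $N$. The \emph{harmonic transfer function} of
$\Sigma$ is the $m\times n$ operator matrix
\begin{equation}\label{eq:G}
 \mathcal G(z):=\frac1{\bar m}\,\Pi_m^*
 \big(\mathcal D+z\,\mathcal C(\mathcal N-z\mathcal A)^{-1}\mathcal B\big)\Pi_n ,
\end{equation}
and the \emph{Hilbert--Schmidt norm} of $\Sigma$ is given by
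\[
 |\Sigma|^2:=\frac1n\sum_{\ell=0}^{n-1}\sum_{k=0}^{m-1}\sum_\nu
 \|\mathcal G_{k\ell}(\cdot)e_\nu\|_{H^2}^2 .
\]
The $H^2$ norm is the $\ell^2$ norm of the Taylor coefficients at zero, and we
allow it to be infinite. Accordingly, we identify transfer functions with their
Taylor series and take $|z|$ to be small. One calls $\mathcal G$ the
\emph{$q$-inflate} of $\widetilde{\mathcal G}$ if
$\mathcal G\up q=\up q\widetilde{\mathcal G}$.

The first item below is the usual frequency-response interpretation of
$\mathcal G$; compare \cite[Thm 3.6]{Kur}.

\begin{lemma}\label{lem:dict}
Let $\Sigma$ be $(m,n)$-multirate.
\begin{enumerate}
\item For every $n$-periodic $u$, we have
$\mathcal G(z)\mathcal F_nu=\mathcal F_my$, where $y$ is the $m$-periodic sequence
\begin{equation}\label{eq:resp}
 y_i=\sum_lg(i,l)\,z^{\bar ni-\bar ml}\,u_l .
\end{equation}
\item We have $|\Sigma|=\|g\|$.
\item Let $q\mid c$, and let $\widetilde\Sigma$ be $(m/q,n/q)$-multirate with
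transfer function $\widetilde{\mathcal G}$. If its impulse response is the
$q$-fold mean of $g$, then $\widetilde{\mathcal G}=\down q\mathcal G\up q$. If its
impulse response is $g$, then $\mathcal G$ is the $q$-inflate of
$\widetilde{\mathcal G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Under $\mathcal F_T$, the matrices $\mathcal A,\dots,\mathcal D$ correspond to
pointwise multiplication by $A_t,\dots,D_t$, and $\mathcal N^{-1}$ corresponds to
the unit delay. The bracket in \eqref{eq:G} equals
$\mathcal D+\sum_{d\geq1}z^d\,\mathcal C(\mathcal N^{-1}\mathcal A)^{d-1}
\mathcal N^{-1}\mathcal B$. It therefore maps $\widehat v$ to $\widehat w$, where
$w_t=\sum_sh(t,s)z^{t-s}v_s$. Take $v=\up{\bar m}u$, so that $\down{\bar n}w=y$.
Then
\[
 \widehat v_k=\frac1T\sum_{l=0}^{n-1}e^{-2\pi jkl/n}u_l
 \qquad\text{and}\qquad
 y_i=\sum_{k=0}^{T-1}\widehat w_k\,e^{2\pi jki/m},
\]
that is, $\widehat v=\Pi_n\mathcal F_nu/\bar m$ and
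$\mathcal F_my=\Pi_m^*\widehat w$.

2. For $u_l=e^{2\pi j\ell l/n}e_\nu$, item 1 gives
$(\mathcal F_my)_k=\mathcal G_{k\ell}(z)e_\nu$. Distinct $l$ give distinct powers
of $z$ in \eqref{eq:resp}, so Parseval's identity for $\mathcal F_m$ yields
\[
 \sum_{k=0}^{m-1}\|\mathcal G_{k\ell}(\cdot)e_\nu\|_{H^2}^2
 =\frac1m\sum_{i=0}^{m-1}\|y_i\|_{H^2}^2
 =\frac1m\sum_{i=0}^{m-1}\sum_l\|g(i,l)e_\nu\|^2 .
\]
Now sum over $\nu$ and average over $\ell$.

3. Let $u$ be $n/q$-periodic. By item 1 and \eqref{eq:alias},
$\mathcal F_my=\mathcal G\up q\mathcal F_{n/q}u$. Replacing $g$ by $S^{rc/q}g$ in
\eqref{eq:resp} replaces $y_i$ by $y_{i+rm/q}$. In the first case, item 1 for
$\widetilde\Sigma$ and \eqref{eq:alias} thus give
$\widetilde{\mathcal G}\mathcal F_{n/q}u=\down q\mathcal F_my$. In the second
case $y$ is $m/q$-periodic, and they give
$\up q\widetilde{\mathcal G}\mathcal F_{n/q}u=\mathcal F_my$. Since
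$\mathcal F_{n/q}u$ is arbitrary, both claims follow.
\end{proof}

\section{Optimal approximation with shorter period}\label{sec:approx}

Fix an $(m,n)$-multirate system $\Sigma$ and a positive integer $c'$. We wish to
minimize $|\Sigma-\Sigma'|$ over all $(c'\bar m,c'\bar n)$-multirate systems
$\Sigma'$ with input space $U$, output space $Y$ and arbitrary state space.

\begin{theorem}\label{thm:pyth}
Let $q:=c/\gcd(c,c')$, and let $\widetilde g$ be the $q$-fold mean of $g$. Every
$(c'\bar m,c'\bar n)$-multirate system $\Sigma'$, with impulse response $g'$,
satisfies
\begin{equation}\label{eq:pyth}
 |\Sigma-\Sigma'|^2=\|g-\widetilde g\|^2+\|\widetilde g-g'\|^2
 \qquad\text{in }[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Put $R:=S^{c'}$. Modulo $c$, the numbers $rc'$ with $0\leq r<q$ run once through
the multiples of $c/q$. Hence $\widetilde g$ is the mean of
$g,Rg,\dots,R^{q-1}g$. Vectors $v_0,\dots,v_{q-1}\in Y$ with mean $\widetilde v$
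satisfy the variance identity
\[
 \frac1q\sum_r\|v_r-w\|^2=\frac1q\sum_r\|v_r-\widetilde v\|^2+\|\widetilde v-w\|^2,
 \qquad w\in Y .
\]
Apply it to $v_r=(R^rg)(i,l)e_\nu$ and $w=g'(i,l)e_\nu$, and sum these
nonnegative terms as in \eqref{eq:norm}, with $p=cc'$. The result is
\[
 \frac1q\sum_r\|R^rg-g'\|^2
 =\frac1q\sum_r\|R^rg-\widetilde g\|^2+\|\widetilde g-g'\|^2 .
\]
As $R$ preserves $\|\cdot\|$ and fixes both $g'$ and $\widetilde g$, the summands
do not depend on $r$. Finally, $\|g-g'\|=|\Sigma-\Sigma'|$ by
Lemma \ref{lem:dict}.
\end{proof}

It remains to realize $\widetilde g$. Let $q$ divide $c$, and put $L:=T/q$ and
$M:=\operatorname{diag}(\epsilon^aI_X)_{a=0}^{q-1}$. With $a$ and $b$ ranging over
$0,\dots,q-1$, define the $L$-periodic sequences
\begin{equation}\label{eq:blocks}
\begin{aligned}
 \mathsf A_t&:=\sum_{k=0}^{L-1}\epsilon^{qkt}\,\big[\widehat A_{qk+a-b}\big]_{a,b},&
 \qquad
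 \mathsf B_t&:=\sum_{k=0}^{L-1}\epsilon^{qkt}\operatorname{col}_a\big(\widehat B_{qk+a}\big),\\
 \mathsf C_t&:=\sum_{k=0}^{L-1}\epsilon^{qkt}\operatorname{row}_b\big(\widehat C_{qk-b}\big),&
 \mathsf D_t&:=\frac1q\sum_{r=0}^{q-1}D_{t+rL}.
\end{aligned}
\end{equation}
They give two $(m/q,n/q)$-multirate systems with state space $X^q$:
\begin{equation}\label{eq:real}
 (\mathsf A_tM^{-1},\ \mathsf B_t,\ \mathsf C_tM^{-1},\ \mathsf D_t)
 \qquad\text{and}\qquad
 (M^{-1}\mathsf A_t,\ M^{-1}\mathsf B_t,\ \mathsf C_t,\ \mathsf D_t).
\end{equation}
These are the systems of \cite[Thm 4.4]{Kur}, written out entry by entry. Indeed,
when $X^T$ is grouped as $(X^q)^L$, the coefficients of $\epsilon^{qkt}$ in
\eqref{eq:blocks} form the leading block columns of $\mathcal A$,
$\mathcal B\up q$ and $\down q\mathcal C$. The sums over $k$ apply
$\mathcal F_L^{-1}$ to these columns, and the matrix $\mathfrak M$ of \cite{Kur}
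is $\operatorname{diag}(M,\dots,M)$.

\begin{theorem}[Kurula]\label{thm:main}
Let $\Sigma$ be $(m,n)$-multirate, let $q$ divide $m$ and $n$, and let
$\widetilde\Sigma$ be either system in \eqref{eq:real}. Let $c'$ be any positive
integer with $\gcd(c,c')=c/q$.
\begin{enumerate}
\item The impulse response of $\widetilde\Sigma$ is the $q$-fold mean
$\widetilde g$ of $g$, and its transfer function is $\down q\mathcal G\up q$.
\item The system $\widetilde\Sigma$ is an optimal $(c'\bar m,c'\bar n)$-multirate
approximant of $\Sigma$. In particular, taking $c'=c/q$, it is an optimal
$(m/q,n/q)$-multirate approximant.
\item Suppose that the minimal error is finite, as it is when $|\Sigma|<\infty$.
Then every optimal $(c'\bar m,c'\bar n)$-multirate approximant has impulse
response $\widetilde g$, and its transfer function is the $(c'q/c)$-inflate of
$\down q\mathcal G\up q$.
\end{enumerate}
\end{theorem}

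Every $c'$ is covered, by the choice $q=c/\gcd(c,c')$. Item 2 contains
\cite[Thm 4.4]{Kur}. Item 3 contains \cite[Thm 4.1]{Kur}, where finite norms are
a standing assumption. A small case shows the averaging at work.

\begin{example}
The $2$-periodic scalar system of \cite[Ex.\ 4.3]{Kur} has $A_t=1/2$, $D_t=0$,
$(B_0,B_1)=(2,6)$ and $(C_0,C_1)=(-1,3)$. For $d\geq1$ we have
$h(t,t-d)=2^{1-d}C_tB_{t-d}$. The product $C_tB_{t-d}$ takes the values $-2$ and
$18$ if $d$ is even, and $-6$ and $6$ if $d$ is odd, with means $8$ and $0$. For
$q=2$, the first system in \eqref{eq:real} has state matrix
$\operatorname{diag}(\frac12,-\frac12)$, input matrix $\operatorname{col}(4,-2)$
and output matrix $\operatorname{row}(1,2)$. Its impulse response at lag $d$ is
$2^{1-d}\big(4+4(-1)^d\big)$, in agreement with these means.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $E_t:=\operatorname{col}_a(\epsilon^{-at}I_X):X\to X^q$. We claim that
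\begin{equation}\label{eq:key}
 M^{-1}E_t=E_{t+1},\qquad \mathsf A_tE_t=E_tA_t,\qquad \mathsf C_tE_t=C_t,\qquad
 \mathsf B_t=\frac1q\sum_{r=0}^{q-1}E_{t+rL}B_{t+rL}.
\end{equation}
The first identity is clear. The numbers $qk-b$ run once through the residues
modulo $T$, so entry $a$ of $\mathsf A_tE_t$ is
\[
 \epsilon^{-at}\sum_{k,b}\widehat A_{qk+a-b}\,\epsilon^{(qk+a-b)t}=\epsilon^{-at}A_t ,
\]
and likewise $\mathsf C_tE_t=\sum_{k,b}\widehat C_{qk-b}\,\epsilon^{(qk-b)t}=C_t$.
The last identity is \eqref{eq:alias} for the sequence $\epsilon^{-at}B_t$, whose
$k$th Fourier coefficient is $\widehat B_{k+a}$.

For $t>s$, both systems in \eqref{eq:real} have the central impulse response
$\widetilde h(t,s)=W(t,s)\mathsf B_s$, where
\[
 W(t,s):=\mathsf C_tM^{-1}\,\mathsf A_{t-1}M^{-1}\cdots\mathsf A_{s+1}M^{-1}.
\]
The first three identities in \eqref{eq:key} move $E_s$ through this product from
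right to left, and give
\[
 W(t,s)E_sB_s=C_tA_{t-1}\cdots A_{s+1}B_s=h(t,s).
\]
Replace $(t,s)$ by $(t+rL,s+rL)$, which leaves $W$ unchanged, and average over
$r$. By the last identity in \eqref{eq:key},
\[
 \widetilde h(t,s)=\frac1q\sum_{r=0}^{q-1}h(t+rL,s+rL).
\]
This also holds for $t=s$, by the definition of $\mathsf D_t$, and trivially for
$t<s$. Since $L=(c/q)\bar m\bar n$, setting $t=\bar ni$ and $s=\bar ml$ shows that
$\widetilde\Sigma$ has the impulse response \eqref{eq:mean}. Item 3 of
Lemma \ref{lem:dict} now gives its transfer function, and item 1 is proved.

As $c/q$ divides $c'$, the system $\widetilde\Sigma$ is also
$(c'\bar m,c'\bar n)$-multirate. It makes the last term in \eqref{eq:pyth} vanish,
which proves item 2. Taking $\Sigma'=0$ shows that the minimal error is at most
$|\Sigma|$. If the minimal error is finite, then \eqref{eq:pyth} forces
$g'=\widetilde g$ for every optimal $\Sigma'$. The last assertion of
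Lemma \ref{lem:dict}, applied to $\Sigma'$ and $\widetilde\Sigma$, completes the
proof.
\end{proof}

\section{Final remarks}

The identities \eqref{eq:key} explain where the realizations come from. They show
that the system
\[
 (M^{-1}\mathsf A_t,\ E_{t+1}B_t,\ \mathsf C_t,\ D_t)
\]
has exactly the impulse response of $\Sigma$, although its state and output
operators already have the short period $L$. Thus $E_t$ does the work of a Floquet
transformation. It is only required to be injective, and it exists for every
system. The impulse response is linear in the two remaining operators, and
averaging them gives the second system in \eqref{eq:real}.

For $q=T$, the operator $M^{-1}\mathsf A_t=\mathcal N^{-1}\mathcal A$ is the
Fourier transform of the state operator in the classical cyclic reformulation of a
periodic system \cite{BC}. The embedding $E_t$ can be viewed as a version of that
construction which shortens the period by a prescribed factor.

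\end{document}
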